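# The Price of $\mathcal T$-Path Constraints: A Complexity Dichotomy for Critical Node Structure Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Walteros, Veremyev, Pardalos, and Pasiliao strengthened their formulation for detecting critical node structures with $\mathcal T$-path constraints, and observed that these complicate column generation. We show that the independence number of the structures determines how far this difficulty can be overcome. If it is at most a constant $a$, the linear relaxation on $n$ nodes has an optimal solution with $O(n^{2a})$ columns, and an explicit list of structures attains this exponent.

We then take as structures all subgraphs, not necessarily induced, that have at most $k$ nodes and belong to a fixed class. Here $k$ is part of the input, and the class is any polynomial-time recognizable class of connected graphs closed under connected induced subgraphs. If its independence number is bounded, as for cliques, the relaxation can be evaluated in polynomial time with an NP oracle. Otherwise, as for stars and paths, exact evaluation is EXPTIME-complete, even with unit costs and a budget of one. It then requires exponential time unconditionally, although the integer problem is in NP. Its optimal value can have exponentially many digits, which forces exponentially many rows and columns into any master problem attaining it.

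**Keywords** critical node problem; network interdiction; column generation; linear relaxation; computational complexity.

## 1 Introduction and Motivation

Let $G=(V,E)$ be a simple graph on $n$ nodes, and let $G[S]$ be the subgraph induced by $S\subseteq V$. A *node structure* is a member of a prescribed collection $\mathcal T$ of subgraphs of $G$. Its *independence number* $\alpha(T)$ is the largest number of its nodes that are pairwise non-adjacent in $G$. A *star* consists of a hub, some of its neighbors, and the edges joining the hub to them. Thus a clique has independence number one, while that of a star can be as large as its number of leaves.

Walteros et al. [16] ask for structures whose deletion, within a budget, minimizes the number of connected node pairs (CNP) or the size of the largest component (LC). Their formulation uses the path constraints of Di Summa et al. [4]. They tighten it with *$\mathcal T$-path constraints*, in which a structure is counted once even if it meets a path several times. They point out that the new constraints disrupt the pricing problem [16, Section 6.3], and they use them only when all columns can be listed. In this study we ask whether a better algorithm could retain the stronger bound for large collections $\mathcal T$.

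The lower bounds we know for related network models are of two kinds. The first is NP-hardness. This holds for separating the analogous constraints for label cut (see [18]), for both oracles of the network security game of Jain et al. [10], and for optimal strategies in a recent intrusion detection game [11]. The second is exponential support, which occurs in the string-guessing game of Zhang and Sandholm [17] and in a graph division game of Gutowski et al. [9]. Neither kind of result makes the *value* of a relaxation harder to compute than an integer optimum.

Stronger hardness is known when the input is a circuit. Computing the value of a zero-sum game whose matrix is given by a circuit is EXPTIME-hard (Feigenbaum et al. [5]; see also Fortnow et al. [6]). Our reduction builds on this phenomenon. It also draws on the idea of De Loera and Onn [3] that marginal constraints can express arbitrary linear programs, and its ladders are a graph version of string guessing. The difficulty here is that the input is an unweighted, undirected graph in which every path gives a constraint. Moreover, the gaps to be detected are doubly exponentially small, so no pair of nodes can be dismissed as a lower-order term.

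We make the following contributions. (1) We classify the complexity of the relaxation for every class of shapes, as defined in Section 2. It is solvable with an NP oracle if the independence number is bounded, and EXPTIME-complete otherwise. (2) In the second case, additive error $2^{-n}$ is already PSPACE-hard. (3) For arbitrary collections with independence number at most a constant $a$, the worst-case number of columns needed is $\Theta(n^{2a})$. (4) For unbounded classes, we bound from below the size of exact master problems and the error of small ones. (5) The lower bounds for unbounded classes survive the 3-clique and 4-cycle inequalities of [16], and all other inequalities derived from subgraphs of bounded size.

## 2 Problem Definition

Let $\mathcal P^{ij}$ be the set of paths between $i$ and $j$, and let $\mathcal T(P)$ be the set of structures meeting a path $P$. Given costs $c(T)>0$ and a budget $b\ge0$, the *$\mathcal T$-path relaxation* of [16] has nonnegative variables $\mathbf z,\mathbf x,\mathbf y$ and the constraints

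$$\sum_{T\in\mathcal T}c(T)z_T\le b, \tag{1}$$

$$\sum_{T:\,i\in V(T)}z_T=x_i\le1,\qquad i\in V, \tag{2}$$

$$\sum_{T\in\mathcal T(P)}z_T+y_{ij}\ge1,\qquad \{i,j\}\in\tbinom V2,\ P\in\mathcal P^{ij}. \tag{3}$$

**CNP objective:** minimize $\sum_{\{i,j\}}y_{ij}$.

**LC objective:** minimize $u\ge0$, subject to the *load* $1-x_i+\sum_{j\ne i}y_{ij}$ of each node $i$ being at most $u$.

A solution *uses* column $T$ if $z_T>0$. A *restricted master problem* retains only some of the variables $z_T$ and some of the constraints (3). Costs equal one unless stated otherwise.

A *class of shapes* is a nonempty class $\mathcal C$ of connected graphs that is recognizable in polynomial time and closed under connected induced subgraphs. It is *bounded* if the independence numbers of its members are bounded, and *unbounded* otherwise. Given $G$ and $k$, it defines the collection $\mathcal T$ of all subgraphs of $G$, not necessarily induced, that belong to $\mathcal C$ and have at most $k$ nodes. For stars, this is the collection of [16, Section 7.2].

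**Remark 1** *Let $b=1$. Delete $T$ with probability $z_T$, delete nothing with the remaining probability, and let $S$ be the set of surviving nodes. Then $1-x_i=\Pr[i\in S]$, and (3) reads $y_{ij}\ge\Pr[V(P)\subseteq S]$.*

## 3 Computational Complexity

Fix a class of shapes $\mathcal C$ and either objective.

**Problem 1** ***$\mathcal T$-Path Relaxation Problem (TPR)***

INSTANCE: A graph $G$, positive integers $k$ and $b$, and a rational number $r$.

QUESTION: Is the optimal value of the relaxation at most $r$?

The corresponding integer problem is in NP, since a solution consists of at most $n$ structures.

### 3.1 Exact Evaluation

**Theorem 1** *The following hold for both objectives.*

*(i) If $\mathcal C$ is bounded, the optimal value can be computed in polynomial time with an NP oracle.*

*(ii) If $\mathcal C$ is unbounded, TPR is EXPTIME-complete, even for $b=1$. Moreover, for some $\gamma>0$, no deterministic algorithm decides it in time $2^{\gamma n}$ times a polynomial in the input length.*

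Part (i) rests on inclusion–exclusion along induced paths. Part (ii) encodes a computation in the marginals of a distribution, using the graph of Section 6. All theorems are proved in Appendix A.

### 3.2 Inapproximability

Hardness remains when only $n$ binary places are requested.

**Theorem 2** *If $\mathcal C$ is unbounded, approximating the optimal value within additive error $2^{-n}$ is PSPACE-hard for both objectives, even for $b=1$.*

## 4 Size of the Master Problem

The next results apply even if pricing and separation are free. The first concerns arbitrary collections of structures.

**Theorem 3** *Let $a\ge1$ be an integer.*

*(i) If $\alpha(T)\le a$ for all $T\in\mathcal T$, then for any costs, any budget, and either objective, some optimal solution uses at most $\sum_{s=0}^{2a}\binom ns$ columns.*

*(ii) For every $q\ge2$, there is a graph with $n=2aq+2$ nodes and a list of $q^{2a}$ induced paths, each of independence number $a$, such that every optimal CNP solution for $b=1$ uses the whole list.*

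For unbounded classes, exponentially many columns can be needed even though all subgraphs of the given shapes are available.

**Theorem 4** *Let $\mathcal C$ be unbounded and $b=1$, and fix either objective. For some $\gamma>0$, each of the following occurs on arbitrarily large instances.*

*(i) The optimal value has denominator at least $2^{2^{\gamma n}}$ in lowest terms. Every restricted master problem with this optimal value has at least $2^{\gamma n}$ columns and at least $2^{\gamma n}$ rows.*

*(ii) For $1\le N\le2^{\gamma n}$, every feasible solution using at most $N$ columns exceeds the optimum by at least $1/(6nN)$.*

By part (ii), no stabilization or pricing rule can guarantee error $\varepsilon$ with $\mathrm{poly}(n,\log(1/\varepsilon))$ columns. The tailing-off effect of column generation [13] is therefore inherent in this relaxation.

## 5 Valid Inequalities

Call an inequality *$t$-local* if, for some set $Y$ of at most $t$ nodes, it has the form

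$$\ell(\mathbf z,\mathbf x)+\sum_{\{i,j\}\subseteq Y}\beta_{ij}y_{ij}\ge\beta_0$$

with $\ell$ linear and $\beta_{ij}\ge0$, and it holds for every integer solution of (1)–(2) when $y_{ij}$ indicates that $i$ and $j$ are connected through surviving nodes of $Y$. The 3-clique and 4-cycle inequalities of [16] are 4-local.

**Theorem 5** *Fix $t$, and add to each instance any finite set of $t$-local inequalities with integer coefficients of polynomial bit length. The hardness assertions of Theorem 1(ii), and all of Theorems 2 and 4, remain true, with $\gamma$ depending on $t$.*

## 6 A Graph That Tests Marginal Distributions

A *marginal system* is a Boolean circuit that specifies a set of admissible inputs, called *records*, and maps $f_1,\dots,f_J$ from records to $\{0,1\}^m$, where $J,m\ge1$. Its size counts inputs, gates of fan-in at most two, and outputs. The *imbalance* of a distribution on records is

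$$\max_{j,\ c\in\{0,1\}^m}\Pr[f_j=c]-2^{-m}.$$

Let $\theta$ be the minimum imbalance, with $\theta=\infty$ if there are no records. Thus $\theta=0$ exactly when some distribution makes every $f_j$ uniform.

**Proposition 1** *Fix an unbounded class $\mathcal C$, an integer $t$, and either objective. From a marginal system one can construct in polynomial time an instance with $b=1$ and a number $r\le n^2$ with $2^mr$ integral. The instance has $n\ge8m$ nodes, $n$ is at most linear in the size of the system, and the following hold.*

*(a) Every feasible solution has value at least $r$. A feasible solution with $N$ columns and value at most $r+\varepsilon$, where $0\le\varepsilon\le1/(2n)$, yields a distribution on at most $N$ records with imbalance at most $3n\varepsilon$.*

*(b) If $\theta$ is finite, some feasible solution of value at most $(1+2^m\theta)r$ satisfies all $t$-local inequalities.*

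We describe the instance here. It uses the following constants, which depend only on $t$:

$$L=\max\{t,4\},\qquad A=8L,\qquad K=\Big\lceil2(A+1)^2\sum_{d\ge0}(d+1)2^{2-d/L}\Big\rceil,$$

$$\Lambda=KL+1,\qquad M=150\Lambda.$$

**Labels.** Convert the circuit, gate by gate, into a CNF formula of linear size with at most three literals per clause, whose satisfying assignments correspond to the records. Give each output bit its own variable.

As in the standard reduction to vertex cover [7], form a graph $\Gamma$ whose nodes we call *labels*. Each variable gives a *group* of two labels, its literals. Each clause gives a group with one label per literal occurrence. Groups are cliques, and each occurrence is adjacent to the opposite literal in its variable's group. A *selection* contains one label from each group. Every independent selection determines a record, and every record arises this way.

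**Units.** For each group create $M$ cliques, called *units*. A unit consists of $A$ unlabeled *anchors* and one *value node* for each label of the group. Let $U$ be the total number of units.

**Ladders.** For each map, with output variables $\xi_1,\dots,\xi_m$, create layers $0,\dots,mL+1$. Each layer is a clique, and consecutive layers are completely joined. The first layer has $6L+1$ unlabeled *sources*, and the last has $2L$ unlabeled *sinks*. For $(d-1)L<p\le dL$, layer $p$ is a *rung* of two nodes labeled $\xi_d$ and $\bar\xi_d$.

**Conflict edges.** Join each value node to every labeled node outside its unit whose label is adjacent to its own in $\Gamma$. Call the resulting graph $H$.

**Cells.** Partition $V(H)$ into *cells*: the value nodes of one unit, one rung, or a single unlabeled node. Let $\kappa$ be $|V(H)|$ minus the number of cells. Each group contributes at most $2M+L$ to $\kappa$, so $2\le\kappa\le3U$.

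**Hubs.** Choose $F\in\mathcal C$ with an independent set of size $\kappa$ and $h$ further nodes, where $1\le h\le\kappa$. Claim 1 in the appendix provides one explicitly; for stars, $h=1$. Obtain $G$ from $H$ by adding $h$ *hubs*, each adjacent to all other nodes, and set $k=\kappa+h$. The hubs and any $\kappa$ nodes of $H$ span a copy of $F$.

For an independent selection, the corresponding *canonical set* consists of the unlabeled nodes of $H$ and the nodes with selected labels. It has one node in each cell, so its complement in $G$ is the node set of a structure. It spans no conflict edge.

The proof shows that the units make all other surviving sets expensive. Among distributions on canonical sets, a ladder is cheapest when its output variables are jointly uniform.

## 7 Examples: Critical Cliques and Critical Stars

### 7.1 Critical Cliques

Let $x_{pq}$ be the total weight of the cliques containing both $p$ and $q$. For a path $P$ directed from $i$ to $j$, consider

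$$x_i+\sum_{(p,q)\in P}(x_q-x_{pq}).$$

This expression counts each clique once per maximal run of its nodes along $P$. It is therefore at least $\sum_{T\in\mathcal T(P)}z_T$, with equality for induced paths. Only induced paths matter in (3), so these constraints can be separated by shortest paths with nonnegative arc lengths. By Theorem 3, $O(n^2)$ columns suffice.

### 7.2 Critical Stars

With the ordinary path constraints $\sum_{p\in V(P)}x_p+y_{ij}\ge1$, the relaxation for stars is solvable in polynomial time. Indeed, let $\zeta_i$ be the weight of the stars with hub $i$, and $\zeta_{ij}$ the part of it having $j$ as a leaf. The attainable vectors are described by $0\le\zeta_{ij}\le\zeta_i$ and $\sum_j\zeta_{ij}\le(k-1)\zeta_i$, and the path constraints are separable in polynomial time [16]. The three successively stronger bounds thus compare as follows.

| Model for stars, with $k$ in the input | Decision problem |
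|---|---|
| Path relaxation | in P |
| $\mathcal T$-path relaxation | EXPTIME-complete |
| Integer program | NP-complete [16] |

Listing the node sets of all stars and induced paths solves the middle problem in time $2^{O(n)}$, up to a polynomial factor. Theorem 1 is therefore tight for stars up to the constant in the exponent. For LC, our reduction has the fixed threshold $r=33$.

## 8 Concluding Remarks

For every unbounded class of shapes, the difficulty of combining $\mathcal T$-path constraints with column generation belongs to the bound itself. No reformulation can evaluate it exactly in polynomial time.

These lower bounds concern the relaxation, and an integer programming method may branch before solving it. They also depend on high accuracy. For $b=1$, the sampling argument of Althöfer [1] and Lipton and Young [12] preserves all survival probabilities within $\varepsilon$ using $O(n/\varepsilon^2)$ columns, and hence preserves the objective within $\varepsilon n^2$. We leave open the exact exponent of $1/\varepsilon$, and the case in which structures must be induced subgraphs.

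## Appendix

## A Mathematical Proofs

### A.1 Proof of Proposition 1

We first supply the graph $F$. A *corona* is a clique with one pendant leaf at each node. The following Ramsey-type fact is known (see, e.g., [2]); we include a proof.

**Claim 1** *An unbounded class of shapes contains all stars, all paths, or all coronas.*

**Proof.** Otherwise, for some $q$, no member has an induced star with $q$ leaves, path on $q$ nodes, or corona of $K_q$. A breadth-first search in any member then has fewer than $q$ levels.

Let $I$ be an independent set in level $p+1$, and let $D$ be a minimal subset of level $p$ dominating $I$. Excluding the star gives $|I|\le q|D|$. By minimality, each node of $D$ has a neighbor in $I$ adjacent to no other node of $D$. Excluding the corona therefore shows that $D$ has no $q$-clique.

Ramsey's theorem now bounds $|D|$, and hence $|I|$, in terms of $q$ and the independence number of level $p$. By induction over the levels, the class is bounded. □

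We may thus take $F$ to be $K_{1,\kappa}$, the path on $2\kappa$ nodes, or the corona of $K_\kappa$. The construction has linear size, and one ladder already has at least $2Lm\ge8m$ nodes.

**Weights.** Put $y_{ii}=1-x_i$, and let $X$ be the set of anchors and sources. Define $W=\sum w_{ij}y_{ij}$, summing over unordered pairs of nodes of $H$, including $i=j$.

- For CNP, let $w_{ij}=1$ for $i\ne j$ and $w_{ii}=0$. Then $W$ is at most the objective value.
- For LC, let $w_{ij}=|\{i,j\}\cap X|$. Summing the loads over $X$ gives $W\le|X|u$.

**Routes.** A *piece* is a ladder or a unit, where a unit is regarded as a single layer. We designate three kinds of paths as *routes* between $i$ and $j$.

1. Let $i,j$ lie in one piece, possibly with $i=j$. A route consists of $i$, $j$, and one node from each layer strictly between them. It must not carry two different labels of one group.
2. Let $i$ be an anchor and $j$ a labeled node outside its unit. A route is a path $i,v,j$, where $v$ is a value node in the unit of $i$ and $vj$ is a conflict edge. There are at most three such routes.
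3. Let $i,j$ be anchors in different units. The routes are the $h$ paths of length two through a hub.

Let $\phi_{ij}(S)$ be the fraction of the routes between $i$ and $j$ that lie in $S$, or zero if there are none. Write

$$\Phi(S)=\sum w_{ij}\phi_{ij}(S)=\Phi_1(S)+\Phi_2(S)+\Phi_3(S),$$

splitting the sum by the kind of route. By Remark 1, $y_{ij}\ge\mathbb E\,\phi_{ij}(S)$ in every feasible solution.

**The threshold.** Consider two cells of one piece, possibly equal, in layers $p\le q$. Let $\rho$ count the variables all of whose rungs lie strictly between them. At most $2(L-1)$ of the intermediate rungs belong to other variables, so

$$\rho\ge(q-p)/L-2. \tag{4}$$

A node pair from these cells has either no routes or $2^\rho$ routes. The pairs with routes have a common weight $w\le2$. Call $w2^{-\rho}$ the *share* of the two cells, and let $r_0$ be the sum of all shares. A canonical set contains exactly one route for each such pair of cells, and none of the other kinds. Hence $\Phi(S)=r_0$ for canonical $S$.

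For CNP, set $r=r_0$. For LC, set $r=8L+1$. In the latter case, each anchor accounts for $A+1=r$ in $r_0$, and each source accounts for

$$(6L+1)+L\sum_{d=1}^m2^{-(d-1)}+2L\,2^{-m}=r. \tag{5}$$

Thus $r_0=|X|r$ for LC. In both cases $r\le n^2$ and $2^mr$ is an integer.

**Claim 2** *If $|V\setminus S|\le k$ and $S$ is not canonical, then $\Phi(S)\ge r_0+1$.*

**Proof.** Call a cell *empty* if it misses $S$, and a group *mixed* if two of its labels occur in $S$. Let $e$ be the number of empty cells, $\mu$ the number of mixed groups, and $s$ the number of hubs in $S$. Define the *surplus*

$$\sigma=\sum_{\text{cells }Q}\max\{|Q\cap S|-1,0\}.$$

Exactly $\kappa+e-\sigma$ nodes of $H$ and $h-s$ hubs are deleted. Therefore

$$\sigma\ge e-s. \tag{6}$$

*First kind.* Call a cell *spoiled* if it is empty or is a rung of a mixed group. At most $e+L\mu$ cells are spoiled. Two cells of a piece contribute at least their share unless one of them, or a rung between them, is spoiled.

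Each layer has at most $A+1$ cells and lies in at most $d+1$ intervals $[p,q]$ with $q-p=d$. By (4), the shares affected by one spoiled cell total at most $K$. Consequently,

$$\Phi_1(S)\ge r_0-(\Lambda-1)(e+\mu). \tag{7}$$

*Second kind.* For a mixed group $C$, let $e_C$ and $\sigma_C$ be the number of empty cells and the surplus in its units and rungs. Let $\pi_C$ count the routes of the second kind that lie in $S$ and within these units and rungs. We show that

$$\pi_C\ge3\Lambda(2\sigma_C+1-e_C). \tag{8}$$

This is immediate if $e_C>2\sigma_C$, so assume $e_C\le2\sigma_C$. Suppose that $\nu$ units of $C$ retain a value node and $\nu'$ units of $C$ lose all their anchors. Then

$$M-\nu+A\nu'\le e_C\le2\sigma_C\le4\nu+2L.$$

Since $A\ge5$, at least $\nu-\nu'\ge(M-2L)/5\ge9\Lambda+2$ units retain both an anchor and a value node. In each of these units, fix a surviving anchor $i$ and a surviving value node $v$.

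Any labeled cell $Q$ of $C$ outside that unit has at least $|Q\cap S|-1$ surviving nodes $j$ labeled differently from $v$. Each gives a route $i,v,j$. A cell lies in at most one unit, so $\pi_C\ge9\Lambda\sigma_C$.

Also, $C$ has two surviving nodes with different labels. Each of the above units that contains neither has a route to one of them, so $\pi_C\ge9\Lambda$. Hence

$$\pi_C\ge9\Lambda\max\{\sigma_C,1\}\ge3\Lambda(2\sigma_C+1),$$

which proves (8).

All surplus belongs to mixed groups, and every route counted contributes at least $1/3$ to $\Phi_2$. Summing (8) and applying (6) gives

$$\Phi_2(S)\ge\Lambda(2\sigma+\mu-e)\ge\Lambda(e+\mu-2s). \tag{9}$$

*Third kind.* At most $k\le6U$ nodes are deleted and $A\ge32$, so at least $U/2$ units retain an anchor. These give at least $U^2/16$ surviving anchor pairs in different units. Each has $\phi_{ij}(S)=s/h\ge s/(3U)$. Since $U\ge M$,

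$$\Phi_3(S)\ge sU/48\ge(2\Lambda+1)s. \tag{10}$$

Adding (7), (9), and (10) yields $\Phi(S)\ge r_0+e+\mu+s$.

It remains to treat $e=\mu=s=0$. Then $S$ consists of the unlabeled nodes of $H$ and all nodes labeled by some selection. As $S$ is not canonical, this selection is not independent. Some conflict edge between two units survives, and it extends to a route from each of the $A$ anchors of one unit. Thus $\Phi_2(S)\ge A/3\ge1$, while (7) gives $\Phi_1(S)\ge r_0$. □

**Proof of (a).** Draw $S$ as in Remark 1, and let $\eta$ be the probability that it is not canonical. By Claim 2,

$$W\ge\mathbb E\,\Phi(S)\ge r_0+\eta.$$

Hence the objective is at least $r$. If it is at most $r+\varepsilon$, then $W\le r_0+n\varepsilon$, and so $\eta\le n\varepsilon\le1/2$.

Take a source $i$ and a sink $j$ of any ladder. Their $2^m$ routes correspond to the possible values of its map, and a canonical set contains exactly one. Thus $\mathbb E\,\phi_{ij}\le2^{-m}+\eta$. Retaining the slack of this pair gives

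$$W\ge\mathbb E\,\Phi+(y_{ij}-\mathbb E\,\phi_{ij})\ge r_0+y_{ij}-2^{-m}.$$

Each of these routes therefore survives with probability at most $y_{ij}\le2^{-m}+n\varepsilon$.

Now condition on $S$ being canonical and read off its record. At most $N$ records occur, and each value of each map has probability at most

$$\frac{2^{-m}+n\varepsilon}{1-n\varepsilon}\le2^{-m}+3n\varepsilon.$$

**Proof of (b).** Put $\delta=2^m\theta$ and take a distribution of imbalance $\theta$. For each record, choose a canonical set representing it and a structure whose deletion leaves that set. This defines $\mathbf z$ and $\mathbf x$. Let $y_{ij}$ be the largest survival probability of a path between $i$ and $j$. The solution is feasible.

A path with positive survival probability lies in one piece and carries at most one label of each group. It visits every layer between its ends, so its nodes include a route of the first kind. It suffices to consider these routes.

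Within a unit, the variables $y_{ij}$ belonging to a pair of cells sum to one. In a ladder, a route carrying literals of $d$ variables survives with probability at most $(1+\delta)2^{-d}$. Suppose that two ladder cells themselves involve $d'\in\{0,1,2\}$ variables. They have $2^{d'}$ node pairs with routes, and those routes have $d=\rho+d'$. Their variables $y_{ij}$ thus sum to at most $(1+\delta)2^{-\rho}$. This proves the bound for CNP.

For LC, hubs have load zero and nodes of units have load at most $A+1=r$. The load of a ladder node is at most $1+\delta$ times the following:

- for a source, $r$, by (5);
- for a sink, $2L+2L+(6L+1)/2$, counting sinks, rungs, and sources;
- for a rung node, $L/2+2L+(8L+1)/2$, counting the rungs of its own variable, the other rungs, and the end layers.

Each of these is at most $r$.

Finally, let $|Y|\le t$, and suppose that $i,j$ are connected in $G[Y\cap S]$ for some canonical $S$. Fewer than $L$ layers lie between them, so $\rho=0$. Their unique route carries no labels other than theirs, and it survives whenever both do. For all distinct $i,j\in Y$, we conclude that

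$$y_{ij}\ge\Pr\big[i\text{ and }j\text{ are connected in }G[Y\cap S]\big].$$

A $t$-local inequality holds for each single deleted structure. Averaging it and using $\beta_{ij}\ge0$ shows that it holds for our solution. □

### A.2 Proofs of the Theorems

We use two observations.

*Moments.* Every path contains the nodes of an induced path with the same ends, so (3) is needed only for induced paths. If $\alpha(T)\le a$, then $T$ meets an induced path in at most $2a$ nodes, because that path is bipartite. Define the moments $x_Q=\sum_{T:\,Q\subseteq V(T)}z_T$. If all structures have $\alpha(T)\le a$, inclusion–exclusion gives, for induced $P$,

$$\sum_{T\in\mathcal T(P)}z_T=\sum_{Q\subseteq V(P),\ 1\le|Q|\le2a}(-1)^{|Q|+1}x_Q. \tag{11}$$

*Exchange maps.* In a marginal system, call $f_1$ the *address* of a record. Suppose that some addresses are matched in disjoint pairs, and that each record at a matched address determines a *test bit*. The *exchange map* returns the partner address if this bit is one, and the record's own address in all other cases.

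Let the address be uniform, and let $p_c$ be the conditional probability of test bit one at address $c$. If $c$ is matched with $c'$, the exchange map takes the value $c$ with probability

$$2^{-m}(1-p_c+p_{c'}). \tag{12}$$

Unmatched addresses have probability $2^{-m}$. The map is therefore uniform exactly when $p_c=p_{c'}$ for all matched pairs.

**Proof of Theorem 1.** *(i)* Let $a$ bound the independence numbers in $\mathcal C$. By (11), the relaxation can be written in terms of $\mathbf y$, $u$, and the polynomially many moments with $1\le|Q|\le2a$. We may impose $\mathbf y\le1$ and $u\le n$. The moments allowed by (1) form the polytope

$$b\cdot\operatorname{conv}\big(\{0\}\cup\{\chi^T:T\in\mathcal T\}\big),$$

where $\chi^T_Q$ indicates that $Q\subseteq V(T)$.

For rational polytopes with polynomially bounded vertex or facet encoding length, linear optimization and separation are polynomial-time equivalent [8]. An NP oracle lets us optimize over the moment polytope, and hence separate over it. The oracle also finds an induced path whose constraint is violated, if there is one. We can thus separate over the whole feasible region, and a second application of the equivalence gives its optimum.

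*(ii)* For membership, list all structures and paths and solve the resulting linear program of exponential size.

For hardness, we follow the tableau method for succinct problems [14, 15]. Consider a deterministic one-tape machine that halts within $2^{q-2}$ steps on an input of length $\ell$, where $q\ge\ell+2$ is polynomial in $\ell$. Use a cyclic tape of length $2^q$, and repeat the halting configuration. The entries $\tau(i,p)$ of the $2^q\times2^q$ tableau are bit strings of constant length. For a fixed function $g$,

$$\tau(i,p)=g\big(\tau(i-1,p-1),\tau(i-1,p),\tau(i-1,p+1)\big),\qquad i\ge1.$$

A record is a tuple $(i,p,v,v_{-1},v_0,v_1)$ in which $v$ does not contain the rejecting state, $v=\tau(0,p)$ if $i=0$, and $v=g(v_{-1},v_0,v_1)$ if $i\ge1$. Its address is $(i,p)$, so $m=2q$.

For each parity, each $d\in\{-1,0,1\}$, and each bit position $j$, add one exchange map. It matches $(i,p)$ with $(i-1,p+d)$ for all $p$ and all $i\ge1$ of that parity. The test bit is bit $j$ of $v_d$ at the later address, and bit $j$ of $v$ at the earlier one. There are constantly many maps. A circuit of size $O(q+\ell)$ performs the increments and comparisons and looks up the input symbols.

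To prove sufficiency, suppose that the machine accepts. Choose an address uniformly and fill in the true tableau entries, with arbitrary $v_d$ in row zero. Matched addresses have equal test bits, so $\theta=0$.

To prove necessity, take a distribution of imbalance zero. We show by induction on $i$ that every record of positive probability at $(i,p)$ has $v=\tau(i,p)$. This holds in row zero. If it holds in row $i-1$, then (12) forces each bit of $v_d$ at $(i,p)$ to agree with $\tau(i-1,p+d)$ with probability one. Hence it holds in row $i$. Every address has positive probability, so the tableau contains no rejecting state.

By Proposition 1, the optimal value is at most $r$ exactly when the machine accepts. This proves EXPTIME-hardness.

The time hierarchy theorem [14] provides a language decidable in time $2^{O(\ell)}$ but not in time $O(2^\ell)$. For this language our reduction has $n\le C\ell$ for a constant $C$. The time bound follows with $\gamma=1/(2C)$. □

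**Proof of Theorem 2.** Encode the configurations of a halting deterministic polynomial-space machine with $m$ bits. Let $c_0$ be the initial configuration, which we may assume is not halting. Let $g$ be the successor function, modified to send accepting configurations to $c_0$ and to fix rejecting configurations and meaningless strings. The machine accepts exactly when $c_0$ lies on a cycle of $g$.

The records are the pairs $(c,\beta)\in\{0,1\}^m\times\{0,1\}$ other than $(c_0,0)$. Let $f_1=c$. Let $f_2=g(c)$ if $\beta=1$, and $f_2=c$ otherwise.

If the machine accepts, choose $c$ uniformly and put $\beta=1$ exactly on the cycle through $c_0$. Both maps are uniform, so the optimal value is $r$.

If it rejects, the set $R=\{g^j(c_0):j\ge1\}$ omits $c_0$. Every record with $f_1\in R\cup\{c_0\}$ has $f_2\in R$. Hence

$$1\le\Pr[f_1\notin R\cup\{c_0\}]+\Pr[f_2\in R]\le(2^m-1)(2^{-m}+\theta)$$

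under a distribution of minimum imbalance, which gives $\theta>4^{-m}$. By Proposition 1(a), the optimal value exceeds $r+4^{-m}/(3n)$. Since $n\ge8m$, this gap is greater than $2^{1-n}$. □

**Proof of Theorem 3.** *(i)* Take an optimal solution. Consider all nonnegative vectors $\mathbf z$ with the same total cost and the same moments for $1\le|Q|\le2a$. They are defined by $\sum_{s=0}^{2a}\binom ns$ equations, so a basic solution has at most that many positive entries. It has the same $\mathbf x$, and by (11) it is feasible with the same $\mathbf y$.

*(ii)* Take cliques $V_0,\dots,V_{2a+1}$, where the first and last are single nodes and the others have $q$ nodes. Join consecutive cliques completely. Let $\mathcal T$ consist of the paths with one node in each of $V_1,\dots,V_{2a}$. These are induced and have independence number $a$.

Let $\phi_{ij}(S)$ now be the fraction of shortest paths between $i$ and $j$ that lie in $S$. By symmetry, $\sum_{\{i,j\}}\phi_{ij}(S)$ has the same value $r$ after any one structure is deleted. It is larger if nothing is deleted. Remark 1 shows that the objective is at least $r$.

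The uniform distribution attains $r$. Indeed, all shortest paths between a given pair then survive with equal probability, and every path between the pair contains the nodes of a shortest one.

Every optimal solution therefore has total weight one and satisfies $y_{ij}=\mathbb E\,\phi_{ij}$ for all pairs. In particular, all shortest paths from $V_0$ to $V_{2a+1}$ survive with equal probability. The vector of these probabilities is $B^{\otimes2a}\mathbf z$, where the $q\times q$ matrix $B$ has zeros on the diagonal and ones elsewhere. This tensor power is nonsingular and has the all-ones vector as an eigenvector. Hence $\mathbf z$ is uniform. □

**Proof of Theorem 4.** *(i)* Let $m\ge2$ and $D=2^m$. The records are the pairs $(c,v)$ with address $0\le c<D$ and $v\in\{0,1,2\}$, subject to $v\ne0$ at $c=0$ and $v=0$ at $c=D-1$.

For each parity and each $j\in\{1,2\}$, add an exchange map matching $c$ with $c+1$ for all $c\le D-2$ of that parity. Its test bit indicates $v=j$ at the smaller address and $v\ne0$ at the larger. The system has size $O(m)$, so $n=\Theta(m)$.

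Write $p_c=\Pr[v\ne0\mid c]$. Imbalance zero would force

$$\Pr[v=1\mid c]=\Pr[v=2\mid c]=p_{c+1},$$

and hence $p_c=2^{-c}$ for all $c$. This contradicts $p_{D-1}=0$, so $\theta>0$.

On the other hand, choose $c$ uniformly and give each nonzero value of $v$ conditional probability $2^{-c-1}$ for $c\le D-2$. Only the pair $\{D-2,D-1\}$ is unbalanced, and (12) gives $2^m\theta\le2^{1-D}$. By Proposition 1, the optimal value $r^*$ satisfies

$$0<r^*-r\le n^22^{1-D}.$$

Since $2^mr$ is an integer, the denominator of $r^*$ is at least $2^{D-1-m}/n^2=2^{2^{\Omega(n)}}$.

Now take a restricted master problem with optimal value $r^*$. Its value is attained at a vertex, so the denominator divides a nonzero subdeterminant of its constraint matrix. For integer entries of polynomial bit length, a determinant of order $d$ has at most $d(\log_2d+\mathrm{poly}(n))$ bits. It follows that $d=2^{\Omega(n)}$. Thus the master has $2^{\Omega(n)}$ rows and $2^{\Omega(n)}$ variables, of which all but $O(n^2)$ are columns $z_T$.

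*(ii)* Take all of $\{0,1\}^m$ as records, with the identity as the only map. Then $\theta=0$, the optimal value is $r$, and $n=\Theta(m)$. Consider a solution of value $r+\varepsilon$ using at most $N\le2^{m-1}$ columns. If $\varepsilon>1/(2n)$, there is nothing to prove. Otherwise, Proposition 1(a) gives $1/N\le2^{-m}+3n\varepsilon$, and so $\varepsilon\ge1/(6nN)$. □

**Proof of Theorem 5.** Apply Proposition 1 with the given $t$. Part (a) remains true when constraints are added, and the solution in part (b) satisfies all added constraints. The lower bounds in question use only these two properties and, in Theorem 4(i), the polynomial bit length of the coefficients. Their proofs therefore apply unchanged. □
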